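# Sensing Lower Bounds for Polygon Shortening and the Rendezvous Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an embedded closed curve moves by Euclidean curve shortening, it stays embedded and loses area. Smith, Broucke, and Francis found that their linear polygon shortening scheme for robot rendezvous has neither property. We show that both failures are forced by limited sensing. For $n\ge5$ robots with a fixed sensing graph, a continuous memoryless feedback of relative positions can achieve rendezvous from every initial state and keep all simple polygons simple if and only if some robot is seen by all the others. This remains true if only star-shaped polygons have to stay simple. Next, let each robot see the $k$ robots before it and the $k$ after it, and require continuity only where the robots in view form a simple arc. For $n\ge 6k+6$, the only such laws that keep all simple polygons simple are projective motions of the plane. Finally, for $n\ge10k$, an everywhere continuous feedback of these relative positions that never increases the area of a simple polygon never decreases it either.

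## I. Introduction

The subject of this paper is the amount of sensing that mobile robots need in order to meet at a point without tangling their formation. For the *rendezvous problem* alone, with a fixed sensing graph, the answer is well known. The problem is solvable exactly when some robot can be reached from every other along a directed path of the graph [12]. A ring is therefore enough.

Smith, Broucke, and Francis [1] asked for more. They regarded the positions $z_1,\dots,z_n\in\mathbb C$ as the vertices of a polygon and sought an analogue of the Gage-Hamilton-Grayson Theorem [2], [3]. By that theorem, an embedded closed curve moving by its curvature remains embedded, becomes convex, and shrinks to a circular point. Their scheme is

$$\dot z_i=\tfrac12(z_{i+1}-z_i)+\tfrac12(z_{i-1}-z_i).\tag{1}$$

They proved that (1) shortens the perimeter, preserves convexity, and preserves star formations about the centroid. They also gave two examples of its limitations: a simple polygon may come to intersect itself, and its area may increase. It is natural to hope that a better law on the same ring would remove these defects.

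Many polygon flows have been studied. Among them are motion by Menger-Melnikov curvature [4], [5], a flow that loses area at a constant rate [6], linear flows of second and higher order [7], [9], and the $\beta$-polygon flows [8]. Glickenstein and Liang [8] ask whether some discrete flow contracts every embedded polygon to a regular point. Motions that convexify any simple polygon without self-intersection do exist [10], [11], but they are computed from the whole polygon. Limitations of locally controlled groups have been established for other objectives, such as disturbance rejection [13] and aggregation with binary sensors [14]. We know of no earlier lower bound on the sensing needed to keep a polygon simple or to make its area monotone.

We prove three results about memoryless, time-invariant laws. The robots need not be identical, and they may know $n$ and share a compass.

1) For $n\ge5$, we determine the sensing graphs on which a continuous feedback of relative positions can achieve rendezvous from every initial state while keeping simple polygons simple. Some robot must be reachable from every other *in one step*. This is necessary even if the initial polygon is a star formation about some point. Thus, among circulant graphs, two neighbors suffice when the center of the star is the centroid, and all $n-1$ are needed when it is arbitrary.

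2) For $n\ge6k+6$, we classify the laws of range $k$ that are continuous on simple arcs and keep simple polygons simple. These laws may be singular at collisions and may use absolute positions. They turn out to be projective motions, so none of them convexifies a nonconvex polygon. Within this class, the question in [8] has a negative answer if the polygon must stay embedded along the way.

3) For $n\ge10k$, an everywhere continuous relative feedback of range $k$ can make the area of simple polygons nonincreasing only by keeping it constant. In contrast, a linear law with at most two differently chosen neighbors makes the signed area decay exponentially.

The proofs are self-contained, but they adapt three familiar ideas. Our conditions on velocities at a self-contact are instances of Nagumo's tangency condition [15]. Moving one robot at a time between two clusters follows the pivotal-voter proofs of Arrow's theorem [16]. The telescoping identity in Section V is of the kind used for conservation laws of cellular automata [17].

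## II. Polygons and control laws

Indices are taken modulo $n$, and $j=\sqrt{-1}$. For $p,q\in\mathbb C$ we write $\langle p,q\rangle=\Re\{\bar pq\}$ and $p\times q=\Im\{\bar pq\}=\langle jp,q\rangle$.

### A. Polygons, arcs, and ribbons

A configuration $z\in\mathbb C^n$ is a *simple $n$-gon* if its vertices are distinct and its sides $z_iz_{i+1}$ meet only at the common endpoints of consecutive sides. Angles equal to $\pi$ are allowed. A *simple arc* is an open chain with the same property. Both conditions are open.

The points form a *counterclockwise star formation about $c$* if they differ from $c$, and the counterclockwise angles from $z_i-c$ to $z_{i+1}-c$ lie in $(0,\pi)$ and sum to $2\pi$. We call $z$ *star-shaped* if this holds for some $c$. A star-shaped $n$-gon is simple. In [1], $c$ is the centroid.

We will often close an arc by running back alongside it. Let $p_0,\dots,p_m$ be a simple arc. Let $\nu_i$ be a unit normal to $p_{i-1}p_i$, with all the normals on the left or all on the right. Put $\nu_0=\nu_1$, $\nu_{m+1}=\nu_m$, and

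$$p_i'=p_i+\delta\,\frac{\nu_i+\nu_{i+1}}{1+\langle\nu_i,\nu_{i+1}\rangle},\qquad i=0,\dots,m.$$

The denominators are positive because the arc does not double back. We call the polygon $p_0\cdots p_mp_m'\cdots p_0'$ the left or right *ribbon* of the arc.

**Lemma 1.** *For small $\delta>0$, the ribbon is simple and is tiled by the convex trapezoids $p_{i-1}p_ip_i'p_{i-1}'$. The left ribbon is counterclockwise and the right ribbon is clockwise.*

*Proof:* The segment $p_{i-1}'p_i'$ is parallel to $p_{i-1}p_i$ at distance $\delta$, and has the same direction when $\delta$ is small. So each piece is a convex trapezoid. Consecutive trapezoids lie on opposite sides of the line $p_ip_i'$ and meet only in their common side. The other pairs are disjoint for small $\delta$, since nonconsecutive sides of the arc are a positive distance apart. The interior lies on the chosen side of the arc, which gives the orientation. $\Box$

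### B. Distributed laws

A *sensing graph* assigns to robot $i$ a set $N_i\ni i$ of robots that it sees. It may be directed. A *hub* is a robot that belongs to every $N_i$. The *ring of range $k$*, where $k\geq1$, has $N_i=\{i-k,\dots,i+k\}$.

**Definition 2.** A *distributed law* is a system $\dot z_i=f_i(z)$ in which $f_i:\mathbb C^n\to\mathbb C$ is continuous and depends only on the differences $z_m-z_i$, $m\in N_i$. It *achieves rendezvous* if every maximal solution, from every initial state in $\mathbb C^n$, exists for all $t\geq0$ and satisfies $\max_{i,m}|z_i-z_m|\to0$.

### C. Stencil laws

Discretizations of curvature are usually undefined when vertices collide. The next definition includes them.

**Definition 3.** A *stencil law of range $k$* is a system $\dot z_i=f_i(z_{i-k},\dots,z_{i+k})$ in which $f_i$ is defined and continuous on the set of simple arcs with $2k+1$ vertices.

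Here we assume neither translation invariance nor a bound on the speed. We call $(z_{i-k},\dots,z_{i+k})$ the *window* of robot $i$. The state space is the open set $\Omega$ of configurations all of whose windows are simple arcs.

A law of either kind *keeps a class of $n$-gons simple* if every solution starting in that class is simple for as long as it exists. Uniqueness of solutions is not needed. We use only the following form of Peano's theorem. If the law is continuous on a closed ball $U$, then there is a $t_0>0$ such that, from every point sufficiently near the center, a solution exists and stays in $U$ on $[0,t_0]$.

## III. Star-shaped stays simple only with a hub

We first look at configurations in which the robots form at most two clusters. Near such a configuration, either of two coincident, nonconsecutive robots can be placed inside the corner formed at the other. This forces their velocities to agree.

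**Lemma 4.** *Suppose that a distributed law keeps star-shaped $n$-gons simple. Let the entries of $y\in\mathbb C^n$ take at most two values. If $y_v=y_w$ and $v\notin\{w-1,w,w+1\}$, then $f_v(y)=f_w(y)$.*

*Proof:* Translate so that $y_w=0$, and write $y_i=\rho_id$ with $d\ne0$ and $\rho_i\in\{0,1\}$. Let $\lambda:\mathbb C\to\mathbb R$ be real-linear with $\lambda(d)>0$. Take $\delta>0$ so small that $n\delta<\pi/2$ and $\lambda(de^{jm\delta})>0$ for $0\le m\le n$. For $\eta\ge0$ define $q=q(\delta,\eta)$ by

$$q_w=0,\qquad q_{w+m}=r_m\,d\,e^{jm\delta},\quad m=1,\dots,n-1,\tag{2}$$

where $r_m=\eta$ if $w+m=v$, and $r_m=\rho_{w+m}+\delta$ otherwise.

For $\eta>0$ this polygon is star-shaped. To see this, put $c=\kappa de^{jn\delta/2}$ with $\kappa>0$ small. For the two sides at $q_w$, the product $(q_i-c)\times(q_{i+1}-c)$ is a positive multiple of $\sin((n/2-1)\delta)$. The angle subtended at $c$ by each other side tends to $\delta$ as $\kappa\to0$. Hence all $n$ angles lie in $(0,\pi)$. Their sum is a multiple of $2\pi$ and is less than $3\pi$, so it equals $2\pi$.

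We claim that $\lambda(f_v-f_w)\ge0$ at $q(\delta,0)$. Suppose not. Then there are $\mu>0$ and a closed ball $U$ about $q(\delta,0)$ on which

$$\lambda(f_v-f_w)\le-\mu,\qquad \lambda(z_v)<\lambda(z_{w\pm1}).\tag{3}$$

For small $\eta>0$, take a solution from $q(\delta,\eta)$ that stays in $U$ on $[0,t_0]$, with $t_0$ independent of $\eta$. Initially $z_v$ is in the interior of the triangle $z_{w-1}z_wz_{w+1}$. It cannot reach either side at $z_w$, because the polygon stays simple. It cannot reach the third side, by (3). So it remains in the triangle, and (3) then gives $\lambda(z_v-z_w)\ge0$ on $[0,t_0]$. But this quantity starts at $O(\eta)$ and decreases at rate at least $\mu$. For small $\eta$ this is a contradiction.

As $\delta\to0$ we have $q(\delta,0)\to y$, so $\lambda(f_v(y)-f_w(y))\ge0$. Exchanging $v$ and $w$ gives equality. Since this holds for an open set of functionals $\lambda$, the lemma follows. $\Box$

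We can now characterize the admissible sensing graphs.

**Theorem 5.** *For a sensing graph on $n\ge5$ robots, the following are equivalent.*

*(i) The graph has a hub.*

*(ii) Some distributed law achieves rendezvous and keeps simple $n$-gons simple.*

*(iii) Some distributed law achieves rendezvous and keeps star-shaped $n$-gons simple.*

*Proof:* If $h$ is a hub, the law $\dot z_i=z_h-z_i$ contracts the polygon homothetically to $z_h$. So (i) implies (ii), which clearly implies (iii).

Now suppose that there is no hub and that a distributed law keeps star-shaped $n$-gons simple. We will find two clusters that never approach each other.

For each robot $m$ choose a robot $\sigma(m)$ that does not see $m$. Then $\sigma(m)\ne m$, so the periodic orbits of $\sigma$, which we call *cycles*, are disjoint sets with at least two elements each.

Call a nonempty set $S$ of robots *linked* if the graph joining its nonconsecutive pairs is connected. If $S$ is not linked, it is the vertex set of a complete bipartite subgraph of the ring of range one. For $n\ge5$, such a subgraph is a path with one or two edges. Hence every nonempty set is linked unless it consists of two or three consecutive robots. In particular, Lemma 4 shows that all the velocities $f_i(0)$ have a common value $b$.

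Let $y^{S,d}$ be the configuration with the robots of $S$ at $0$ and all others at $d$. Call $S$ *inert* if

$$f_i(y^{S,d})=b\qquad\text{for all } i\in S \text{ and all } d\neq0.$$

The set of all robots is inert. We also have the following rule.

(R) *If $S$ is linked, $m\notin S$, $\sigma(m)\in S$, and $S\cup\{m\}$ is inert, then $S$ is inert.*

Indeed, robot $\sigma(m)$ cannot distinguish $y^{S,d}$ from $y^{S\cup\{m\},d}$, so its velocity is $b$. Lemma 4 gives the same velocity to the rest of $S$.

If a proper subset $S$ meets every cycle, then iterating $\sigma$ from any robot outside $S$ produces an $m\notin S$ with $\sigma(m)\in S$. Downward induction on $|S|$, using (R), therefore proves:

(C) *A set that meets every cycle and is not contained in three consecutive robots is inert.*

It is enough to find a nonempty proper set $S$ such that $S$ and its complement $S^c$ are both inert. The configuration $y^{S,d}$ is a translate of $y^{S^c,-d}$, so every robot then has velocity $b$ there. Consequently

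$$z_i(t)=y_i^{S,d}+bt\tag{4}$$

is a solution, and rendezvous fails.

*The case $n\ge6$.* Choose a pair of robots from each cycle, and extend these to $\lfloor n/2\rfloor$ disjoint pairs. Let $S$ consist of one robot from each pair. Then $S$ and $S^c$ meet every cycle. If $n\ge8$, both have at least four elements and (C) applies.

If $n$ is $6$ or $7$, there are eight choices of $S$ and at most seven consecutive triples. Choose an $S$ that is not a consecutive triple. Its complement has four elements when $n=7$, and is not a consecutive triple when $n=6$. Again (C) applies to both sets.

*The case $n=5$.* The robots other than $m$ form the two nonconsecutive pairs $\{m-1,m+2\}$ and $\{m+1,m-2\}$. Let $S_m$ be the pair that contains $\sigma(m)$. Neither $S_m\cup\{m\}$ nor $S_m^c$ is a consecutive triple. So if $S_m$ and $S_m^c$ meet every cycle, both are inert by (C) and (R). It remains to choose $m$.

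If there is only one cycle, take $m$ on it. Otherwise there are two cycles, and at least one is a pair. Suppose that some cycle is a nonconsecutive pair, and rotate the labels so that it is $\{0,2\}$. Then $S_0=\{2,4\}$ and $S_2=\{0,3\}$. The other cycle contains $4$ or $3$, so one of these sets has exactly one element in each cycle.

In the remaining case we may take one cycle to be $\{0,1\}$. The other is not $\{2,4\}$, so it contains $3$. Then $S_0=\{1,3\}$ has exactly one element in each cycle. $\Box$

A sensing graph is *circulant* if $N_i=i+N_0$ for all $i$, as in (1). If one robot in such a graph is a hub, then every robot is.

**Corollary 6.** *Let $n\ge5$. If a distributed law on a circulant graph achieves rendezvous and keeps star-shaped $n$-gons simple, then every robot sees all $n-1$ others.*

## IV. Simple stays simple only under projective motions

Theorem 5 uses continuity at collisions, so one might try to escape it with singular velocities. We show next that on a ring of small range this does not help. The idea is to bring a distant part of the chain up to a given side, first from the left and then from the right, without any robot seeing the contact.

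Consider a stencil law of range $k$ and a simple arc $\Gamma=(z_{a-k},\dots,z_{a+k+1})$. This arc determines $f_a$ and $f_{a+1}$. A point $x=(1-s)z_a+sz_{a+1}$, $0<s<1$, of its middle side has velocity

$$u_a(\Gamma,x)=(1-s)f_a+sf_{a+1}.$$

Let $\tau$ be the unit vector in the direction of $z_{a+1}-z_a$. For $r>0$ and $|\gamma|<\pi/2$, the *probe* $J$ is the simple arc with vertices

$$x+r\tau\,(-m+j|m|\tan\gamma),\qquad m=-k,\dots,k.$$

It is a V with its tip at $x$, running against $\tau$. It lies to the left of the side if $\gamma>0$, to the right if $\gamma<0$, and along it if $\gamma=0$.

**Lemma 7.** *Let $n\ge6k+6$, and suppose that the stencil law keeps simple $n$-gons simple. Fix $\Gamma$, $x$, $\gamma$, and $w\in\{a+3k+3,\,a+3k+4\}$. For all sufficiently small $r$, the number*

$$\langle f_w(J)-u_a(\Gamma,x),\,j\tau\rangle\tag{5}$$

*is nonnegative if $\gamma\ge0$ and nonpositive if $\gamma\le0$. In particular, it vanishes if $\gamma=0$.*

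*Proof:* Let $\gamma\ge0$. Take a left ribbon of $\Gamma$ so thin that

$$\langle z_a'-x,\tau\rangle<0<\langle z_{a+1}'-x,\tau\rangle.$$

Replace its side $z_{a+1}'z_a'$ by the path that starts at $z_{a+1}'$, follows $J+\varepsilon j\tau$, and ends at $z_a'$. For small $r$ this path is strictly monotone in the direction $-\tau$. For small $\varepsilon>0$ it lies, apart from its ends, in the interior of the middle trapezoid. The result is therefore a simple polygon with $(4k+4)+(2k+1)=6k+5$ vertices.

Place the remaining $n-6k-5\ge1$ vertices along the two end sides of the ribbon. By putting either none or one of them on $z_{a+k+1}z_{a+k+1}'$, we give the tip of the probe the required index $w$. Call this simple $n$-gon $z^\varepsilon$.

In the limit $z^0$, the only self-contact is between the probe and the side $z_az_{a+1}$. The indices $w-k,\dots,w+k$ are at cyclic distance at least $2k+2$ from $a$ and $a+1$. No window contains both parts of the contact, and hence $z^0\in\Omega$.

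Let $F(z)=(z_{a+1}-z_a)\times(z_w-z_a)$, and let $\ell$ be the length of the middle side of $\Gamma$. Then $F(z^\varepsilon)=\ell\varepsilon$. At $z^0$, the derivative of $F$ along the law is

$$\dot F=(z_{a+1}-z_a)\times\big(f_w-f_a-s(f_{a+1}-f_a)\big),$$

which is $\ell$ times (5). Suppose that this is negative. Then there are $\mu>0$ and a closed ball $U\subset\Omega$ about $z^0$ on which $\dot F\le-\mu$ and $z_w$ projects into the interior of the side $z_az_{a+1}$. For small $\varepsilon$, a solution from $z^\varepsilon$ reaches $F=0$ within time $\ell\varepsilon/\mu$, while it is still in $U$. At that moment $z_w$ lies on the side $z_az_{a+1}$, a contradiction.

For $\gamma\le0$, use the right ribbon, the shifted probe $J-\varepsilon j\tau$, and the function $-F$. $\Box$

These inequalities determine the law completely.

**Theorem 8.** *Let $n\ge6k+6$. A stencil law of range $k$ keeps simple $n$-gons simple if and only if it has the form $\dot z_i=X(z_i)$ for all $i$, where*

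$$X(p)=b+Bp+\langle c,p\rangle\,p\tag{6}$$

*for some $b,c\in\mathbb C$ and some real-linear map $B$.*

*Proof:* Suppose that the law keeps simple $n$-gons simple.

*Step 1: The normal velocity of a side depends only on position and direction.* Fix $x$ and $\tau$, and put $\nu=j\tau$. Let the middle sides of two arcs $\Gamma$ and $\Gamma'$ have direction $\tau$ and contain $x$ in their interiors. The index $w=a+3k+4$ is allowed in Lemma 7 for both $a$ and $a+1$. Using one sufficiently small probe with $\gamma=0$, we obtain

$$\langle u_a(\Gamma,x),\nu\rangle=\langle f_w(J),\nu\rangle=\langle u_{a+1}(\Gamma',x),\nu\rangle.$$

Hence there is a function $V$, independent of $a$ and $\Gamma$, such that

$$\langle u_a(\Gamma,x),\nu\rangle=V(x,\nu).\tag{7}$$

Taking $\Gamma$ straight, with unit sides and midpoint $x$, shows that $V$ is continuous.

A simple window can be prolonged at either end by a short side. Letting $x$ tend to an endpoint of the middle side in (7), we find that on every simple window

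$$\langle f_i,\nu\rangle=V(z_i,\nu)\tag{8}$$

whenever $\nu$ is the left unit normal of one of the two sides at $z_i$.

*Step 2: The function $V$ is linear in the normal.* The two sides of a probe at its tip have left normals $-\nu e^{\pm j\gamma}$. For $\gamma=0$, (8) and Lemma 7 give

$$V(x,-\nu)=-\langle f_w(J),\nu\rangle=-V(x,\nu).$$

For general $\gamma$, (8) now gives

$$V(x,\nu e^{j\gamma})+V(x,\nu e^{-j\gamma})=2\cos\gamma\,\langle f_w(J),\nu\rangle.$$

By Lemma 7, this is at least $2\cos\gamma\,V(x,\nu)$ for $\gamma>0$, and at most that value for $\gamma<0$. The left side is even in $\gamma$. Therefore

$$V(x,\nu e^{j\gamma})+V(x,\nu e^{-j\gamma})=2\cos\gamma\,V(x,\nu),\qquad|\gamma|<\pi/2.\tag{9}$$

Put $X(x)=V(x,1)+jV(x,j)$. As a function of $\nu$, the difference $V(x,\nu)-\langle X(x),\nu\rangle$ satisfies (9) and vanishes at $\pm1$ and $\pm j$. By (9), it vanishes on the bisector of any two zeros that are less than $\pi$ apart. By repeated bisection and continuity, it vanishes identically.

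It follows from (8) that $f_i=X(z_i)$ whenever the two sides at $z_i$ are not parallel. By continuity, this holds on every simple window.

*Step 3: The field $X$ has the form (6).* Applied to an arc with middle side $pq$, (7) now reads

$$(q-p)\times\big(X((1-s)p+sq)-(1-s)X(p)-sX(q)\big)=0.\tag{10}$$

This is the classical condition for a vector field to move lines to lines. We solve it for completeness. Suppose first that $X=P+jQ$ is smooth, with $P$ and $Q$ real, and let subscripts denote partial derivatives. Then (10) gives $d\times D^2X(d,d)=0$ for every $d$, that is,

$$Q_{11}=P_{22}=0,\qquad P_{11}=2Q_{12},\qquad Q_{22}=2P_{12}.$$

Differentiating, we get $P_{111}=2Q_{112}=0$, $Q_{222}=2P_{122}=0$, and $P_{112}=2Q_{122}=4P_{112}$. So all third derivatives vanish. The displayed relations then say that the quadratic part of $X$ is $\langle c,p\rangle p$ for some $c$.

A continuous solution of (10) is a locally uniform limit of its mollifications, which also satisfy (10). The fields (6) form a finite-dimensional space, so the limit belongs to it.

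*The converse.* Consider the linear system $\dot y=By+hb$, $\dot h=-\langle c,y\rangle$ on $\mathbb C\times\mathbb R$, starting from $(p_0,1)$. The quotient $y/h$ solves $\dot p=X(p)$, and it escapes to infinity if $h$ reaches zero. At each time, $h$ is an affine function of $p_0$. As long as the trajectories of all the vertices exist, $h$ is therefore positive on the convex hull of the initial polygon. On that hull the flow is an injective projective map, and it carries segments to segments. So the polygon stays simple. $\Box$

These projective maps and their inverses preserve convexity, and a translation-invariant field $X$ is constant. This gives the following.

**Corollary 9.** *Let $n\ge6k+6$, and suppose that a stencil law of range $k$ keeps simple $n$-gons simple. Then no nonconvex simple $n$-gon ever becomes convex. If the law uses only relative positions, all robots move with one constant velocity.*

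For example, for every $n\ge12$, the Menger-Melnikov flow, the gradient flow of the perimeter, and each $\beta$-polygon flow make some simple $n$-gon self-intersect. No choice of continuous positive gains, computed from each robot's window, can repair this.

## V. Monotone area is constant area

We turn to the other limitation found in [1]. The signed area $A=\frac12\sum_iz_i\times z_{i+1}$ satisfies

$$\dot A=\tfrac12\sum_{i=1}^n\dot z_i\times(z_{i+1}-z_{i-1}),\tag{11}$$

and a simple $n$-gon encloses area $|A|$. In this section the law is not assumed to keep polygons simple.

**Theorem 10.** *Consider a distributed law on the ring of range $k$, with $n\ge10k$. If $\frac{d}{dt}|A|\le0$ at every simple $n$-gon, then $\dot A=0$ at every simple $n$-gon. In particular, no solution that remains simple shrinks to a point.*

*Proof:* Put $L=2k$ and $e_i=z_{i+1}-z_i$. The $i$th term of (11) is a continuous function $g_i$ of the $L$ sides $e_{i-k},\dots,e_{i+k-1}$, and $g_i(0)=0$. Averaging (11) over the $n$ cyclic relabelings of $z$ gives

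$$G(z)=\sum_{i=1}^n g(e_{i+1},\dots,e_{i+L}),\qquad g=\frac1n\sum_{i=1}^ng_i.$$

By hypothesis, $G\le0$ on counterclockwise simple $n$-gons and $G\ge0$ on clockwise ones. The $n$ averaged values all obey the same inequality, so it suffices to prove that $G=0$ on simple $n$-gons.

For a finite sequence $u$ of vectors, let $W(u)$ be the sum of $g$ over all blocks of $L$ consecutive entries of $\dots,0,0,u,0,0,\dots$. Only finitely many terms are nonzero. If the cyclic sequence of sides of a configuration consists of pieces separated by at least $L$ zeros, then $G$ is the sum of $W$ over the pieces.

Let $u=(u_1,\dots,u_m)$, $1\le m\le L$, be the sides of a simple arc, and put $u^*=(-u_m,\dots,-u_1)$. Consider a configuration that runs out along $u$ and back along $u^*$, with repeated vertices at both ends and possibly elsewhere. It is a limit of left ribbons and also a limit of right ribbons, the extra vertices being placed on the sides of the ribbon near the appropriate corners. By Lemma 1 and continuity, $G$ vanishes there.

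Since $n\ge2m+3L$, we can insert at least $L$ zero sides at each end of the arc. We can do so either with or without a further $L$ zeros after $u_1$. Thus

$$W(u)+W(u^*)=0,\qquad W(u_1)+W(u_2,\dots,u_m)+W(u^*)=0,$$

the second equation being for $m\ge2$. By induction on $m$,

$$W(u)=\sum_{i=1}^mW(u_i),\qquad W(-u_1)=-W(u_1).\tag{12}$$

Define $R(x_1,\dots,x_{L-1})=\sum_{p=1}^{L-1}g(x_p,\dots,x_{L-1},0,\dots,0)$. Directly from the definition of $W$,

$$W(x_1,\dots,x_L)-W(x_1,\dots,x_{L-1})=g(x_1,\dots,x_L)+R(x_2,\dots,x_L)-R(x_1,\dots,x_{L-1}).$$

Sum this identity over the $n$ blocks of $L$ consecutive sides of a simple $n$-gon $z$. The terms in $R$ cancel, and (12) gives

$$G(z)=\sum_{i=1}^nW(e_i).$$

By (12) again, $G(-z)=-G(z)$. But $-z$ is a rotation of $z$ and has the same orientation, so these two numbers cannot have opposite signs. Hence $G(z)=0$. $\Box$

## VI. Limitations of the lower bounds

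The assumption $n\ge5$ in Theorem 5 is sharp. For $n=3$, cyclic pursuit $\dot z_i=z_{i+1}-z_i$ achieves rendezvous without a hub. By (11) it has $\dot A=-3A$, so triangles never degenerate.

For $n=4$, the ring has no hub, yet (1) itself keeps simple quadrilaterals simple. To see this, put $D=z_3-z_1$, $E=z_4-z_2$, and $M=z_2+z_4-z_1-z_3$. A quadrilateral is simple exactly when the line of some diagonal strictly separates the other two vertices, that is, when

$$\min\{|D\times M|,\,|E\times M|\}<|D\times E|.$$

Under (1) we have $\dot D=-D$, $\dot E=-E$, and $\dot M=-2M$, so this inequality persists.

The solution (4) that defeats rendezvous has coincident robots. For a locally Lipschitz law, it also affects polygons with distinct vertices. By (2) and continuous dependence, for every $T$ and $\varepsilon>0$ there is a star-shaped $n$-gon whose diameter stays within $\varepsilon$ of $1$ throughout $[0,T]$. We have not determined which graphs allow rendezvous from simple initial polygons only, with no uniformity in time.

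The conclusions of Theorems 8 and 10 fail once $2k+1\ge n$, since every robot can then pursue the centroid. So the ranges in these theorems have the right order in $n$. We do not claim that the constants $6$ and $10$ are optimal.

Theorem 10 does not extend to stencil laws. Let $\theta_i\in(-\pi,\pi)$ be the turning angle at $z_i$ and, in the spirit of [6], take

$$\dot z_i=2j\theta_i\,\frac{z_{i+1}-z_{i-1}}{|z_{i+1}-z_{i-1}|^2}.$$

Then (11) gives $\dot A=-\sum_i\theta_i$, so every simple polygon loses area at rate $2\pi$.

Theorem 10 also depends on which robots are seen. A change in the indices of (1) is enough to make the area monotone.

**Proposition 11.** *Under the law*

$$\dot z_i=\tfrac12(z_{-i}-z_i)+\tfrac12(z_{1-i}-z_i),$$

*the robots rendezvous, the perimeter is nonincreasing, and $A(t)=e^{-2t}A(0)$.*

*Proof:* The system matrix is $-\frac12$ times the Laplacian of the path $0,1,-1,2,-2,\dots$ through all the robots. So the robots converge to their centroid.

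Write $(R_mz)_i=z_{m-i}$. Then $z(t)=e^{-t}\exp(t(R_0+R_1)/2)\,z(0)$ is a convex combination of relabelings of $z(0)$ that preserve or reverse the cyclic order. The perimeter is a convex function and is invariant under these relabelings, so it cannot increase.

Let $\mathcal A$ be the symmetric real-bilinear form with $\mathcal A(z,z)=A(z)$. Since $R_m$ reverses orientation, $\mathcal A(R_mz,R_my)=-\mathcal A(z,y)$. Taking $y=R_mz$ gives $\mathcal A(z,R_mz)=0$. Therefore $\dot A=2\mathcal A(z,\dot z)=-2A$. $\Box$

## VII. Conclusion

The two defects of the linear scheme (1) come from its sensing graph. With continuous memoryless relative feedback and $n\ge5$, rendezvous from every state can be combined with the preservation of simple polygons exactly when the graph has a hub. On a ring with $n\ge6k+6$, even a law that is singular at degenerate windows can preserve simple polygons only by moving them projectively. On a ring with $n\ge10k$, a continuous relative feedback cannot shrink the area of one simple polygon without enlarging that of another.

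One question left open is whether singular laws can avoid self-intersection on sparse graphs that have long-range links but no hub. Another is whether memory helps robots that can sense one another but cannot communicate.
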